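# How many eigenvalues of a Gaussian random matrix have positive real part?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the instability index $\mathcal N$, the number of eigenvalues to the right of a line $\operatorname{Re}z=a$, for real ($\beta=1$) and complex ($\beta=2$) elliptic Gaussian matrices of size $N$. The asymmetry $t>0$ is fixed, and $t=1$ is the Ginibre case. For every atypical fraction $c$ we prove that $\mathbb P(\mathcal N=\lfloor cN\rfloor)=\exp[-\beta N^2\Psi(c)+o(N^2)]$. We give $\Psi$ by quadratures, in terms of the unique solution of four explicit equations. For atypical $c\in(0,1)$ we also find the optimal spectrum, which has a line charge, an empty strip and a detached droplet. If the line crosses the bulk, $\Psi$ vanishes cubically at its minimum, and typical fluctuations are Gaussian of order $N^{1/4}$. The Hermitian rate function is recovered as $t\to0$. The proofs use an exact identity at finite $N$: in the real case, the real parts of the eigenvalues are distributed as Brownian particles that start from a GOE spectrum and bind in pairs when they meet.

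## I. INTRODUCTION

Since the work of May [1], random matrices have been the standard test case for the linear stability of large systems. Their typical spectra are well understood. For Gaussian Hermitian matrices the same is true of rare spectra [2,3], because the eigenvalues form a Coulomb gas on a line, whose equilibrium problems reduce to solvable integral equations. Without the symmetry the gas spreads over the plane, and a constraint leads to a free boundary problem.

We first recall the ensembles that connect the two situations. Let $H$ be Hermitian and $H'$ anti-Hermitian, both of size $N$, with real ($\beta=1$) or complex ($\beta=2$) entries. Take them independent, each with density proportional to $\exp(-\frac{\beta N}{4}\operatorname{Tr}MM^*)$. The elliptic ensemble with asymmetry $t>0$ is

$$X=\sqrt{1+t}\,\big(H+\sqrt t\,H'\big).\tag{1}$$

Its usual correlation parameter is $\tau=(1-t)/(1+t)$. At $t=1$ the entries are independent, while $t\to0$ gives the GOE or GUE. The eigenvalues $z_i$ fill an ellipse with semi-axes $2$ and $2t$, so their real parts follow the semicircle law $\nu_{\rm sc}$ on $[-2,2]$.

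Our subject is the index

$$\mathcal N=\#\{i:\operatorname{Re}z_i>a\},$$

which counts the unstable directions of $\dot v=(X-a)v$. The typical value of $\mathcal N/N$ is $c_a=\nu_{\rm sc}((a,\infty))$.

For Hermitian matrices and $a=0$, Majumdar, Nadal, Scardicchio and Vivo [4] found

$$\mathbb P(\mathcal N=cN)\approx e^{-\beta N^2\Phi(c)},\qquad \Phi(\tfrac12-\delta)\sim\frac{\pi^2\delta^2}{2\log(1/\delta)},\tag{2}$$

and computed $\Phi$ from a charge density with two supports. Their motivation was the Hessian of a random landscape. A Hessian, however, describes only gradient dynamics. The Jacobian of a general system is not symmetric, and its index is the quantity by which Ben Arous, Fyodorov and Khoruzhenko [5] classify the equilibria of random vector fields. What replaces (2) in this setting?

For a circular boundary, rotational symmetry gives the answer [6]. For a line, the constrained problem was studied in [7]. The extreme case $c=0$, in which every eigenvalue lies on one side, was solved recently for the Ginibre ensemble [8] and for the elliptic ensemble [9]. Reference [9] also considers intermediate fractions. It reports that no explicit formula is available there, and observes numerically that the spectrum appears to split in two.

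Here we solve the problem for all atypical fractions. For fixed $t>0$ and $a\in\mathbb R$, both values of $\beta$, and $c\ne c_a$, we prove

$$\mathbb P(\mathcal N=\lfloor cN\rfloor)=e^{-\beta N^2\Psi(c)+o(N^2)}\tag{3}$$

and compute $\Psi$. For $0<c<1$ we determine the optimal spectrum and prove that it splits. At $a=0$, $\Psi$ tends to $\Phi$ as $t\to0$. Nevertheless, the logarithmic singularity in (2) is absent for every $t>0$: at $a=0$,

$$\Psi(\tfrac12-\delta)\sim\frac{\pi^2\delta^3}{12\,t}.\tag{4}$$

The exponent is the one predicted for planar Coulomb gases by Jancovici, Lebowitz and Manificat [10].

The method is to remove the imaginary parts exactly, at finite $N$. For $\beta=2$, the real parts are GUE eigenvalues with independent Gaussian displacements. This is the many-particle form of a known property of the Bargmann transform [11]. For $\beta=1$, they are GOE eigenvalues moved by Brownian motions that bind in pairs. In particular, the real eigenvalues of $X$ are distributed as annihilating Brownian motions started from the GOE. Tribe and Zaboronski [12] found such a coincidence for the bulk limit of the real Ginibre ensemble, and we borrow their heat equation argument for Pfaffians. The device of following annihilated pairs also appears in [13]. We are not aware of an earlier statement of the real identity at finite $N$.

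Section II proves the exact identity. Section III derives $\Psi$ and its behavior near $c_a$. Section IV finds the optimal spectrum in the plane, Section V treats typical fluctuations, and Section VI concludes.

## II. AN EXACT REPRESENTATION AT FINITE $N$

### A. Setting and notation

We write $\gamma_v$ for the centered Gaussian density of variance $v$, $F$ for the standard normal distribution function, and $z=x+iy$. Constants $C$ do not depend on $N$.

Let $\lambda_1<\dots<\lambda_N$ be the eigenvalues of $H$. Given these, let $B_i(s)$, $0\le s\le1$, be independent Brownian motions started at $\lambda_i$, with variance $\sigma^2s$, where

$$\sigma^2=\frac{2t}{\beta N}.$$

Define particles $x_i(s)$ as follows.

* For $\beta=2$, set $x_i=B_i$.
* For $\beta=1$, set $x_i=B_i$ while $i$ is unpaired. When two unpaired particles $i,j$ meet, they are paired permanently, and from then on $x_i=x_j=(B_i+B_j)/2$.

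Almost surely no two meetings are simultaneous. A pair diffuses with half the variance of a single particle and does not interact with the others. The unpaired particles are annihilating Brownian motions.

**Theorem 1.** *For every $N\ge1$, $t>0$ and $\beta\in\{1,2\}$, the multisets $\{\operatorname{Re}z_i\}$ and $\{x_i(1)\}$ have the same law.*

For $\beta=1$, the simple points of the first multiset are almost surely the real eigenvalues. Those of the second are the unpaired particles.

For the proof, multiply all lengths by $\sqrt{\beta N/2}$. The $\lambda_i$ then have density proportional to $|\Delta(\lambda)|^\beta\prod\gamma_1(\lambda_i)$, where $\Delta$ is the Vandermonde determinant. The $B_i$ become standard Brownian motions run for time $t$. The matrix $X$ has density proportional to $\exp[-(\operatorname{Tr}XX^*-\tau\operatorname{Re}\operatorname{Tr}X^2)/4t]$.

It suffices to show that $\mathbb E\prod w(\operatorname{Re}z_i)$ and $\mathbb E\prod w(x_i)$ agree for bounded continuous $w$. Factors independent of $w$ can be ignored, since $w=1$ fixes them.

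Put $\kappa=t(1+t)$. Completing the square gives

$$\int\gamma_{vt}(x-u)\,\gamma_v(u)\,e^{(1+t)\theta u}\,du=\gamma_{v(1+t)}(x)\,e^{\theta x+v\kappa\theta^2/2}.\tag{5}$$

Define polynomials $P_j$ by

$$\sum_{j\ge0}\frac{\theta^j}{j!}P_j(u)=e^{(1+t)\theta u-\beta\kappa\theta^2/2}.\tag{6}$$

Since $P_j$ has degree $j$, the determinant $\det[P_{j-1}(u_i)]$ is a nonzero constant times $\Delta(u)$.

### B. Proof for $\beta=2$

The eigenvalues of $X$ have density proportional to $|\Delta(z)|^2\prod\gamma_{1+t}(\operatorname{Re}z_i)\gamma_\kappa(\operatorname{Im}z_i)$. We have

$$\gamma_{1+t}(x)\int z^j\bar z^k\gamma_\kappa(y)\,dy=\int\gamma_t(x-u)\gamma_1(u)P_j(u)P_k(u)\,du.$$

Indeed, by (5), both sides have the exponential generating function $\gamma_{1+t}(x)e^{(\theta+\theta')x-\kappa(\theta-\theta')^2/2}$. Applying Andréief's identity twice,

$$\mathbb E\prod w(\operatorname{Re}z_i)\propto\det\Big[\int P_jP_k\,(w*\gamma_t)\,\gamma_1\Big]_{0\le j,k<N}\propto\mathbb E\prod(w*\gamma_t)(\lambda_i).$$

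The last expression is $\mathbb E\prod w(x_i)$. ∎

### C. Proof for $\beta=1$

*The matrix side.* We use the Pfaffian formula for multiplicative averages in the real ensemble [14]. In our units it reads $\mathbb E\prod w(\operatorname{Re}z_i)\propto\operatorname{Pf}[S_{jk}]_{0\le j,k<N}$, where

$$\begin{aligned}S_{jk}={}&\iint\operatorname{sgn}(x'-x)\,x^jx'^k\,(w\gamma_{1+t})(x)\,(w\gamma_{1+t})(x')\,dx\,dx'\\&+\frac1{\pi(1+t)}\int_{y>0}\frac{\bar z^jz^k-z^j\bar z^k}{i}\,w(x)^2\,e^{\frac{y^2-x^2}{1+t}}\operatorname{erfc}\Big(\frac y{\sqrt t}\Big)\,dx\,dy.\end{aligned}\tag{7}$$

For odd $N$ the matrix is bordered, antisymmetrically, by a last column with entries $\int x^jw\gamma_{1+t}$.

*The particle side.* Define the antisymmetric kernel

$$\begin{aligned}K_r(u,v)={}&\iint\operatorname{sgn}(x'-x)\,\gamma_r(x-u)\gamma_r(x'-v)\,w(x)w(x')\,dx\,dx'\\&+\operatorname{sgn}(v-u)\operatorname{erfc}\Big(\frac{|v-u|}{2\sqrt r}\Big)\,(w^2*\gamma_{r/2})\Big(\frac{u+v}2\Big).\end{aligned}\tag{8}$$

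We claim that particles started at $u_1<\dots<u_N$ and run for time $r$ satisfy

$$\mathbb E_u\prod w(x_i)=\operatorname{Pf}[K_r(u_i,u_j)],\tag{9}$$

with border $(w*\gamma_r)(u_i)$ for odd $N$.

Each term of the Pfaffian is a product of bounded solutions of the heat equation in disjoint variables. The Pfaffian therefore solves the heat equation in the chamber $u_1<\dots<u_N$. It tends to $\prod w(u_i)$ as $r\to0$.

On the face $u_i=u_{i+1}$, rows $i$ and $i+1$ agree outside columns $i,i+1$. Subtract one row from the other, and do the same with the columns. The boundary value is then seen to be $(w^2*\gamma_{r/2})(u_i)$ times the Pfaffian with $i,i+1$ removed. By induction on $N$, this is the expectation for one newly formed pair and $N-2$ unpaired particles. Itô's formula, stopped at the first meeting, and the strong Markov property now give (9).

Average (9) against the GOE density, which is proportional to $\det[(P_{j-1}\gamma_1)(u_i)]$ in the chamber. By de Bruijn's formula [15], the result is proportional to $\operatorname{Pf}[\tilde S_{jk}]$, where

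$$\tilde S_{jk}=\iint(P_j\gamma_1)(u)\,(P_k\gamma_1)(v)\,K_t(u,v)\,du\,dv,$$

with border $\int P_j\gamma_1\,(w*\gamma_t)$ for odd $N$.

*Comparison.* By (5), $(P_j\gamma_1)*\gamma_t=x^j\gamma_{1+t}$. Hence the borders agree, and the first line of (8) produces the first line of (7).

The second line of (7) has exponential generating function

$$\frac{2\,J(\theta'-\theta)}{\pi(1+t)}\int w(x)^2e^{(\theta+\theta')x-\frac{x^2}{1+t}}dx,\qquad J(\xi)=\int_0^\infty\sin(\xi y)\,\phi(y)\,dy,$$

where $\phi(y)=e^{y^2/(1+t)}\operatorname{erfc}(y/\sqrt t)$.

For the second line of (8), note that $(u+v)/2$ and $(v-u)/2$ are independent with variance $1/2$ under $\gamma_1\otimes\gamma_1$. Integrate out the first using (5). This gives the same generating function, with $J$ replaced by

$$\tilde J(\xi)=\sqrt{1+t}\;e^{-\kappa\xi^2/4}\int_0^\infty\sinh\big((1+t)\xi y\big)\,\psi(y)\,dy,$$

where $\psi(y)=e^{-y^2}\operatorname{erfc}(y/\sqrt t)$. Now

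$$\phi'=\frac{2y}{1+t}\phi-\frac2{\sqrt{\pi t}}e^{-y^2/\kappa},\qquad\psi'=-2y\psi-\frac2{\sqrt{\pi t}}e^{-(1+t)y^2/t}.$$

Multiply these by $\cos(\xi y)$ and $\cosh((1+t)\xi y)$ respectively, and integrate by parts over $y>0$. Both $J$ and $\tilde J$ are found to solve

$$\frac2{1+t}J'=\xi J-1+\sqrt{1+t}\;e^{-\kappa\xi^2/4},\qquad J(0)=0.$$

Thus $J=\tilde J$ and $S=\tilde S$. ∎

From here on we return to the units of (1).

## III. THE PROBABILITY DISTRIBUTION OF THE INDEX

### A. Summary of the results

The symmetry $X\to-X$ sends $(a,c)$ to $(-a,1-c)$. It is therefore enough to treat $c<c_a$, which requires $a<2$.

Given $p_1<p_2<p_3<p_4$, put $\Sigma=[p_1,p_2]\cup[p_3,p_4]$ and $R(z)=\prod(z-p_i)$. Let $\sqrt R$ be the branch that is analytic off $\Sigma$ and behaves as $z^2$ at infinity. Define

$$\omega(s)=\frac{(s-a)_+}{\pi t\sqrt{|R(s)|}}\quad(p_1<s<p_2),\qquad M(z)=\int_{p_1}^{p_2}\frac{\omega(s)\,ds}{z-s}.\tag{10}$$

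The endpoints are fixed by four equations:

$$\begin{gathered}\int\omega=1,\qquad\int s\,\omega=\frac12\sum p_i,\qquad\int s^2\omega=\frac18\Big(\sum p_i\Big)^2+\frac14\sum p_i^2-2,\\ \frac1{2\pi}\int_{p_3}^{p_4}\sqrt{|R(x)|}\,M(x)\,dx=c.\end{gathered}\tag{11}$$

The first equation forces $p_2>a$. From the solution we form

$$A(c)=\frac{(p_2-a)^2}{4t}+\frac12\int_{p_2}^{p_3}\sqrt{|R(x)|}\,M(x)\,dx.\tag{12}$$

**Theorem 2.** *Fix $\beta\in\{1,2\}$, $t>0$ and $a<2$.*

*(i) For each $c\in(0,c_a)$, the system (11) has exactly one ordered solution.*

*(ii) If the integers $m\ge0$ satisfy $m/N\to c\in[0,c_a)$, then*

$$\lim_{N\to\infty}\frac{-\log\mathbb P(\mathcal N=m)}{\beta N^2}=\Psi(c):=\int_c^{c_a}A(c')\,dc'.\tag{13}$$

*The same limit holds for $\mathbb P(\mathcal N\le m)$.*

*(iii) For $a=0$ and $0\le c<1/2$, $\Psi(c)\to\Phi(c)$ as $t\to0$.*

**Theorem 3.** *Fix $\beta\in\{1,2\}$, $t>0$ and $|a|<2$, and put $\varrho=\sqrt{4-a^2}/2\pi$. If $\sqrt N\log N\ll k\ll N$, then*

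$$-\log\mathbb P(\mathcal N\le Nc_a-k)\sim\frac{\beta k^3}{12\,t\varrho^2N}.$$

*Moreover, $\Psi(c_a-\delta)\sim\delta^3/(12t\varrho^2)$ as $\delta\downarrow0$.*

Uniqueness in Theorem 2(i) is proved in Section IV, by an argument that uses only (11) and classical potential theory. The rest is proved in this section.

### B. Reduction to the Hermitian spectrum

By Theorem 1 we may take $\mathcal N=\#\{i:x_i(1)>a\}$. Given $\lambda$, the cheapest way to lower the index is to move the nearest particles just across $a$. The next lemma shows that pairing does not change this cost.

**Lemma.** *Let $D=\sum_{i\le N-m}(\lambda_i-a)_+^2$, and let $n$ be the number of nonzero terms in this sum. Then*

$$\mathbb P(\mathcal N\le m\mid\lambda)\le\binom Nn e^{-D/2\sigma^2}.\tag{14}$$

*If $b>a$, and $m$ of the $\lambda_i$ lie above $b$ and the others below, then*

$$\mathbb P(\mathcal N=m\mid\lambda)\ge\prod_iq(\lambda_i),\tag{15}$$

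*where*

$$q(u)=\begin{cases}F\big(\frac{a-u}\sigma\big)\big(1-e^{-2(b-u)(b-a)/\sigma^2}\big),&u<b,\\[2pt]2F\big(\frac{u-b}\sigma\big)-1,&u>b.\end{cases}$$

*Proof.* Each $x_i$ is a continuous martingale. Since $(\theta_i+\theta_j)^2/2\le\theta_i^2+\theta_j^2$, the quadratic variation of $\sum\theta_ix_i$ is at most $\sigma^2\sum\theta_i^2$.

Let $L$ be a set of indices with $\lambda_i>a$. Take $\theta_i=-(\lambda_i-a)/\sigma^2$ on $L$ and $\theta_i=0$ elsewhere. The exponential martingale inequality gives

$$\mathbb P\big(x_i(1)\le a\text{ for all }i\in L\mid\lambda\big)\le\exp\Big[-\sum_{i\in L}\frac{(\lambda_i-a)^2}{2\sigma^2}\Big].$$

If $\mathcal N\le m$, this event occurs for some $L$ of size $n$. For every such $L$ the sum of squares is at least $D$. This proves (14).

For (15), require the $B_i$ that start above $b$ to stay above $b$. Require the others to stay below $b$ and to end below $a$. Pairs then form only within each group, so averaging leaves exactly $m$ particles to the right of $a$.

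These requirements are independent. For $u>b$ the probability is $q(u)$, by reflection. For $u<b$ it is at least $q(u)$, because a Brownian bridge from $u$ to $y\le a$ hits $b$ with probability $e^{-2(b-u)(b-y)/\sigma^2}$. ∎

### C. The Coulomb gas and its two-support solution

The empirical measure of the $\lambda_i$ satisfies a large deviation principle with speed $\beta N^2$ and good rate function [2]

$$I(\nu)=\frac14\int x^2d\nu-\frac12\iint\log|x-x'|\,d\nu\,d\nu-\frac38.\tag{16}$$

For a Lagrange multiplier $A\ge0$, set

$$W_A(x)=\min\Big\{\frac{(x-a)_+^2}{4t},\,A\Big\},\qquad\Lambda(A)=\min_\nu\Big\{I(\nu)+\int W_A\,d\nu\Big\}.\tag{17}$$

Thus the step potential of [4] is replaced by a parabolic ramp. The total potential $V=x^2/4+W_A$ is strictly convex on each side of $x_*=a+2\sqrt{tA}$. For $A>0$ it has a concave corner at $x_*$.

We use two classical facts [16,17]. First, the minimizer $\nu_A$ is unique, has no atoms and has compact support. Its potential $U(x)=\int\log|x-x'|\,d\nu_A(x')$ is continuous. The minimizer is characterized by the existence of a constant $\ell$ such that

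$$V-U\ge\ell\ \text{ on }\mathbb R,\quad\text{with equality on the support.}\tag{18}$$

Second, for Lipschitz $g$, a bounded solution of $\operatorname{Pr}\int_l^r\rho(s)\,ds/(x-s)=g(x)$ on $(l,r)$ must be given by Tricomi's formula

$$\rho(x)=\frac{\sqrt{(r-x)(x-l)}}{\pi^2}\int_l^r\frac{g(x)-g(s)}{x-s}\,\frac{ds}{\sqrt{(r-s)(s-l)}}.\tag{19}$$

Here $\operatorname{Pr}$ denotes the principal value. This function is Hölder continuous and vanishes at both ends. It is positive inside when $g$ is strictly increasing. If an external field is convex, with Lipschitz derivative $g$, in a neighborhood of the support $[l,r]$, then its equilibrium density is this bounded solution.

*Choice of the multiplier.* Put $c(A)=\nu_A((x_*,\infty))$. The function $W_A$ is continuous in $A$ for the uniform norm, and $I$ has compact level sets. Hence $\nu_A$ is weakly continuous in $A$, and $c(A)$ is continuous.

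We have $c(0)=c_a$. For large $A$, the equilibrium measure of the convex potential $x^2/4+(x-a)_+^2/4t$ lies to the left of $x_*$ and satisfies (18), so $c(A)=0$. Every $c\in[0,c_a]$ is therefore attained. Fix $c\in(0,c_a)$ and a corresponding $A>0$.

*The support.* Suppose that $x_*$ belongs to the support. By (18) and the corner of $V$, there is $\delta>0$ such that

$$U(x_*+r)+U(x_*-r)-2U(x_*)\le-\delta r$$

for small $r>0$. In the upper half-plane, $U$ is the Poisson integral of its boundary values. Hence

$$U(x_*+iy)-U(x_*)\le-\frac\delta\pi\,y\log\frac1y+O(y)<0$$

for small $y>0$. This is impossible, because $|x_*+iy-x'|>|x_*-x'|$ for real $x'$. So $x_*$ lies in a gap.

There is no other gap. On another gap $V-U$ would be strictly convex and equal to $\ell$ at both ends, contradicting (18). The support is thus a set $\Sigma$ with $p_2<x_*<p_3$.

*The density.* Near either interval, the field consisting of $V$ and the repulsion of the other interval is convex with Lipschitz derivative. So (19) applies to each interval in turn, as in the iterated Tricomi method of [4]. The density $\rho$ is Hölder continuous, vanishes at all four endpoints, and solves

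$$\operatorname{Pr}\int_\Sigma\frac{\rho(s)\,ds}{x-s}=\frac x2+\frac{(x-a)_+}{2t}\mathbf 1_{x\le p_2},\qquad x\in\Sigma.\tag{20}$$

Let $G(z)=\int\rho(s)\,ds/(z-s)$. The function $(z-2G)/\sqrt R$ is analytic off $\Sigma$, vanishes at infinity, and has at most inverse square root singularities. The boundary value of $\sqrt R$ from above is $i\sqrt{|R|}$ on the right interval and $-i\sqrt{|R|}$ on the left.

By (20), this function has no jump across the right interval and has jump $-2\pi i\omega$ across the left. It therefore equals $M$, and

$$G(z)=\tfrac12\big(z-\sqrt{R(z)}\,M(z)\big),\tag{21}$$

$$\rho(x)=\frac{\sqrt{|R(x)|}}{2\pi}\,\Big|\operatorname{Pr}\int_{p_1}^{p_2}\frac{\omega(s)\,ds}{x-s}\Big|,\qquad x\in\Sigma.\tag{22}$$

The condition $G=1/z+O(z^{-2})$ is equivalent to $M=(z-2/z)/\sqrt R+O(z^{-4})$. Expanding at infinity gives the first three equations of (11). The fourth says that the right interval has mass $c$. This proves existence in Theorem 2(i).

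Finally, $V-U$ takes the same value at $p_2$ and $p_3$. Hence

$$A=\frac{(p_2-a)^2}{4t}+\int_{p_2}^{p_3}\Big(G(x)-\frac x2\Big)dx.$$

This is (12), because $\sqrt R<0$ in the gap.

### D. Evaluation of the rate function

Let $c=c(A)\in[0,c_a]$. For any $A'\ge0$ we have $W_{A'}\le W_A+(A'-A)\mathbf 1_{x>x_*}$. Using $\nu_A$ as a trial measure gives $\Lambda(A')\le\Lambda(A)+(A'-A)c$. Therefore

$$\sup_{A'\ge0}\{\Lambda(A')-A'c\}=\Lambda(A)-Ac=I(\nu_A)+\frac1{4t}\int_{x<x_*}(x-a)_+^2\,d\nu_A.\tag{23}$$

As a function of $c\in[0,c_a]$, the left side is finite, convex and lower semicontinuous, hence continuous. It vanishes at $c_a$ and has $-A$ as a subgradient at $c$. It thus equals the integral $\Psi(c)$ in (13).

*Upper bound.* We have $1/2\sigma^2=\beta N/4t$ and $D/4t\ge\sum_iW_A(\lambda_i)-Am$. By (14),

$$\mathbb P(\mathcal N\le m)\le2^Ne^{\beta NAm}\,\mathbb E\,e^{-\beta N\sum W_A(\lambda_i)}=e^{-\beta N^2(\Lambda(A)-Ac)+o(N^2)}.$$

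The last step is Varadhan's lemma for the bounded continuous function $W_A$.

*Lower bound.* By Mehta's integral [18], the normalization of the weight $|\Delta(\lambda)|^\beta e^{-\beta N\sum\lambda_i^2/4}$ is

$$Z_N=\exp\big[-\tfrac38\beta N^2+O(N\log N)\big].$$

Take $b=x_*$. Consider the product law in which $N-m$ points are drawn from the normalized left part of $\nu_A$, and $m$ points from its normalized right part. If $c=0$, draw the latter uniformly from $[b+1,b+2]$. This law has entropy $O(N)$.

On its support, $\log q(u)\ge-\beta N(u-a)_+^2/4t-C\log N$ for the left points, and $\log q(u)\ge-C$ for the right points. Integrate (15) against the eigenvalue density, and apply Jensen's inequality with respect to the product law. This yields

$$\log\mathbb P(\mathcal N=m)\ge-\beta N^2\Big[I(\nu_A)+\frac1{4t}\int_{x<x_*}(x-a)_+^2\,d\nu_A\Big]-o(N^2).$$

By (23) the two bounds match, which proves Theorem 2(ii).

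*The Hermitian limit.* Let $a=0$. By convexity and symmetry, the constrained energy computed in [4] is $\Phi(c)=\min\{I(\nu):\nu((0,\infty))\le c\}$. Every admissible $\nu$ has $\int W_A\,d\nu\le Ac$, so $\Psi(c)\le\Phi(c)$.

Conversely, (23) gives $I(\nu_A)\le\Psi(c)$ and $\int_{x<x_*}x_+^2\,d\nu_A\le4t\Phi(c)$. As $t\to0$, these measures stay in a compact set, and every limit point gives mass at least $1-c$ to $(-\infty,0]$. Lower semicontinuity of $I$ yields $\liminf\Psi(c)\ge\Phi(c)$. This proves (iii). ∎

### E. Asymptotic behavior near $c=c_a$

To prove Theorem 3, we first show that deforming the Hermitian spectrum is too costly at these scales. The argument is a standard energy estimate, as in [19].

Put $\eta=\sum\delta_{\lambda_i}-N\nu_{\rm sc}$ and

$$\|\eta\|^2=-\iint\log|x-x'+i/N|\,d\eta\,d\eta=\int_0^\infty e^{-\xi/N}|\hat\eta(\xi)|^2\frac{d\xi}\xi.$$

The potential $U_0$ of $\nu_{\rm sc}$ is Lipschitz in the plane. It satisfies $\int U_0\,d\nu_{\rm sc}=-1/4$ and $x^2/4-U_0(x)\ge1/2$. Since $\log|x|\le\log|x+i/N|$,

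$$\sum_{i\ne j}\log|\lambda_i-\lambda_j|\le-\|\eta\|^2+2N\sum_iU_0(\lambda_i)+\frac{N^2}4+CN\log N.$$

Integrating and using the value of $Z_N$, we get $\mathbb Ee^{\beta\|\eta\|^2/2}\le e^{CN\log N}$.

Outside an event of probability $e^{-N^2}$ we have $\sum|\lambda_i|\le CN$, by the chi-square tail of $\operatorname{Tr}H^2$. Then $|\hat\eta(\xi)|\le CN\xi$. For $2\le T\le N$, Esseen's smoothing inequality, followed by Cauchy–Schwarz on $[1/T,T]$, gives

$$\sup_x|\eta((x,\infty))|\le C\int_0^T|\hat\eta(\xi)|\frac{d\xi}\xi+\frac{CN}T\le C\|\eta\|\sqrt{\log T}+\frac{CN}T.$$

Fix a small $\epsilon>0$, and let $\mathcal R$ be the event that this supremum is at most $\epsilon k$. Taking $T$ to be a large multiple of $N/\epsilon k$, we obtain, for some $c_\epsilon>0$,

$$\mathbb P(\mathcal R^c)\le\exp\Big[CN\log N-\frac{c_\epsilon k^2}{\log(N/k)}\Big]+e^{-N^2}.\tag{24}$$

In the stated range, $k^2/\log(N/k)$ dominates both $N\log N$ and $k^3/N$. Thus $\mathcal R^c$ is negligible.

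For the upper bound, take $m=\lfloor Nc_a-k\rfloor$. On $\mathcal R$ we have $n=k(1+O(\epsilon))$ and $\lambda_{N-m}-a=(1+O(\epsilon))k/N\varrho$. Summation by parts gives

$$D=(1+O(\epsilon))\frac{k^3}{3N^2\varrho^2}.$$

The upper bound follows from (14), since $n\log N=o(k^3/N)$.

For the lower bound, work on $\mathcal R$. Choose $b$ with $N\varrho(b-a)/k\in[1+3\epsilon,1+4\epsilon]$, at distance at least $N^{-2}$ from every $\lambda_i$. At most $Nc_a-k$ points lie above $b$.

There are $O(k)$ points within distance $\sigma\log N$ of $[a,b]$. For these, $q(u)\ge N^{-C}e^{-(u-a)_+^2/2\sigma^2}$ if $u<b$, and $q(u)\ge N^{-C}$ if $u>b$. All other points have $q\ge1-N^{-2}$. The sum of $(\lambda_i-a)_+^2$ over $\lambda_i<b$ is again $(1+O(\epsilon))k^3/(3N^2\varrho^2)$. So (15) gives the matching bound, and we let $\epsilon\to0$.

Finally, let $\delta_j\downarrow0$. Apply the result just proved with $k=\delta_jN_j$, where $N_j$ grows so fast that the error in (13) is $o(\delta_j^3)$. This gives the expansion of $\Psi$. ∎

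## IV. THE OPTIMAL SPECTRUM IN THE COMPLEX PLANE

Theorem 1 discards the imaginary parts, but they can be recovered from $\rho$. The energy of the planar gas is

$$\mathcal I(\mu)=\int Q\,d\mu-\frac12\iint\log|z-z'|\,d\mu\,d\mu,\qquad Q(z)=\frac{x^2+y^2/t}{4(1+t)}.\tag{25}$$

Put $h=2\pi t\rho$. Let $T(p)=\min(p,a)$ on $[p_1,p_2]$ and $T(p)=p$ on $[p_3,p_4]$.

**Theorem 4.** *Let $t>0$, $a<2$ and $0<c<c_a$. Let $\mu$ be the image of the uniform probability measure on $\{(p,y):p\in\Sigma,\ |y|\le h(p)\}$ under the map $(p,y)\mapsto T(p)+iy$. Then $\mu$ is the unique minimizer of $\mathcal I$ among probability measures that give mass at most $c$ to $\{\operatorname{Re}z>a\}$.*

*If also $t\le1$, then for $\beta=1,2$ the empirical spectral measure of $X$, conditioned on $\mathcal N\le cN$, converges weakly in probability to $\mu$.*

Thus $\mu$ has density $1/4\pi t$ on

$$\Omega=\{x+iy:\ x\in(p_1,a)\cup(p_3,p_4),\ |y|<h(x)\},$$

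where $(p_1,a)$ is empty if $p_1\ge a$. Its remaining mass lies on a segment of the line $x=a$, which we call the wall. The strip $a<x<p_3$ is empty, so the unstable eigenvalues form a detached droplet.

*Proof.* We start from an arbitrary ordered solution of (11). The argument will then also prove uniqueness in Theorem 2(i).

*Step 1: positivity.* Define $G$ by (21). The function $\omega(s)\sqrt{(p_2-s)(s-p_1)}$ is Lipschitz, so $G$ is Hölder continuous up to each side of $\Sigma$, including the endpoints [17]. By (11), $G$ is the Stieltjes transform of a bounded real density $\rho$ of total mass one. This density solves (20) and gives mass $c$ to the right interval.

On the right interval, $\rho=\sqrt{|R|}M/2\pi$ is positive. Move its contribution to the right side of (20). The resulting source on the left interval is strictly increasing, so (19) shows that $\rho$ is positive there too. Hence $\mu$ is well defined.

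*Step 2: a conformal map.* For $p\in\mathbb C\setminus\Sigma$, set

$$\zeta(p)=(1+t)p-2tG(p)=p+t\sqrt{R(p)}\,M(p).\tag{26}$$

By (20), its boundary values on $\Sigma$ are $\zeta(p\pm i0)=T(p)\pm ih(p)$. They trace two closed curves, whose union we call $\Gamma$. The support of $\mu$ is $\mathcal K=\Omega\cup\Gamma$, and its complement is connected.

Since $T$ is nondecreasing, the curves wind once around points of $\Omega$ and zero times around points outside $\mathcal K$. The map $\zeta$ has a simple pole at infinity. By the argument principle, it takes each value outside $\mathcal K$ once and takes no value in $\Omega$.

It takes no value in $\Gamma$ either. Such a value would be both an interior value and a boundary value. By the open mapping theorem, some nearby point off $\Gamma$ would then be taken twice.

So $\zeta$ is a conformal bijection onto $\mathbb C\setminus\mathcal K$. Its inverse $p(z)$ approaches $\Sigma$ as $z$ approaches $\mathcal K$. By (26), $\operatorname{Im}p(z)$ has the sign of $\operatorname{Im}z$.

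*Step 3: the force field.* For large $|z|$, integration over $y$ gives

$$\int\frac{d\mu(z')}{z-z'}=\frac1{4\pi it}\oint\log(z-\zeta(p))\,dp=-\frac1{4\pi it}\oint\frac{p\,\zeta'(p)\,dp}{\zeta(p)-z}=\frac1{2t}\Big(p(z)-\frac z{1+t}\Big).$$

The contour surrounds $\Sigma$ counterclockwise. The last step takes the residues at $p(z)$ and at infinity. The formula extends analytically to all $z\notin\mathcal K$.

The effective potential $E(z)=Q(z)-\int\log|z-z'|\,d\mu(z')$ is continuous everywhere, and is $C^1$ off the wall. Since $Q_x-iQ_y=\frac1{2t}\big(x-\frac z{1+t}\big)$, we obtain

$$E_x-iE_y=\frac{x-p(z)}{2t},\qquad z\notin\mathcal K.\tag{27}$$

*Step 4: equilibrium.* If $z$ tends to a point of $\Gamma$ with $x\ne a$, then $p(z)\to x$. So $\nabla E$ vanishes on these arcs. Inside $\Omega$ the function $E$ is harmonic, because both of its terms have Laplacian $1/2t$. On each component of $\Omega$, the holomorphic function $E_x-iE_y$ vanishes on a boundary arc, and hence vanishes identically.

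As $z$ approaches the wall from the right, $E_y=\operatorname{Im}p(z)/2t$ tends to zero. So $E$ is constant on the wall as well. Thus $E$ equals a constant $e_-$ on the left component of $\mathcal K$ and a constant $e_+$ on the right component.

Off $\mathcal K$, $E_y$ has the sign of $y$. Since the vertical sections of $\mathcal K$ are symmetric intervals, $E(x+iy)\ge E(x)$ everywhere.

The map $\zeta$ sends $(-\infty,p_1)$, $(p_2,p_3)$ and $(p_4,\infty)$ increasingly onto $(-\infty,T(p_1))$, $(a,p_3)$ and $(p_4,\infty)$. On these intervals, $E_x=\frac12\sqrt{R(p)}M(p)$ is negative, negative and positive, respectively. Therefore

$$E\ge e_-\ \text{ on }\{x\le a\},\qquad E\ge e_+\ \text{ on }\{x>a\},\qquad e_->e_+.$$

For any admissible $\mu'$ of finite energy, these inequalities give $\int E\,d(\mu'-\mu)\ge0$. Moreover,

$$\mathcal I(\mu')-\mathcal I(\mu)=\int E\,d(\mu'-\mu)-\frac12\iint\log|z-z'|\,d(\mu'-\mu)\,d(\mu'-\mu).$$

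The last term, including its sign, is strictly positive unless $\mu'=\mu$ [16]. So $\mu$ is the unique minimizer.

By Step 3, $\mu$ determines $p(z)$, and hence $G$ and $\Sigma$. This proves that (11) has only one ordered solution.

*Step 5: conditioning.* For $0<t\le1$, the empirical measure of $X$ satisfies a large deviation principle with speed $\beta N^2$ and good rate function $\mathcal I-\min\mathcal I$ [5,20,21]. For $\beta=1$ it holds on measures invariant under conjugation.

Let $\mu_\epsilon$ be $\mu$ shifted left by $\epsilon$. It lies in the open set of measures that give mass less than $c+\epsilon$ to $\{x\ge a\}$. The large deviation lower bound and Theorem 2(ii) give $\Psi(c+\epsilon)\le\mathcal I(\mu_\epsilon)-\min\mathcal I$. Letting $\epsilon\to0$, we get $\Psi(c)\le\mathcal I(\mu)-\min\mathcal I$.

The admissible measures outside an open neighborhood of $\mu$ form a closed set, on which $\inf\mathcal I>\mathcal I(\mu)$. By the large deviation upper bound, this set has probability exponentially smaller than $\mathbb P(\mathcal N\le cN)$. ∎

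## V. TYPICAL FLUCTUATIONS OF THE INDEX

Theorem 1 also gives the law of the index near its mean. For $\beta=2$, Gaussian fluctuations are a familiar consequence of the determinantal structure. The representation covers $\beta=1$ as well, and explains why the limiting variance doubles.

**Theorem 5.** *Fix $\beta\in\{1,2\}$, $t>0$ and $|a|<2$. Then $N^{-1/4}(\mathcal N-Nc_a)$ converges in law to a centered Gaussian variable with variance $\frac2\beta\varrho\sqrt{t/\pi}$.*

*Proof.* By eigenvalue rigidity [22], $\sup_x|\eta((x,\infty))|\le N^{1/10}$ with probability tending to one. Condition on such a spectrum. Let $f(x)=F((x-a)/\sigma')$, where $\sigma'\sim\sqrt{t/N}$. Integration by parts and the identity $\int F(1-F)=1/\sqrt\pi$ give

$$\sum_if(\lambda_i)=Nc_a+O(N^{1/10}),\qquad\sum_if(\lambda_i)(1-f(\lambda_i))\sim\varrho\sqrt{tN/\pi}.\tag{28}$$

For $\beta=2$, take $\sigma'=\sigma$. Then $\mathcal N$ is a sum of independent Bernoulli variables with parameters $f(\lambda_i)$, and the Berry–Esseen theorem applies.

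For $\beta=1$, stop the particles at time $s_0=N^{-1/3}$. Take $\sigma'^2=(1-s_0)t/N$, the variance of the remaining displacement of a pair. Except with probability smaller than any power of $N$, no particle moves by more than $\sigma\log N$ on either time interval. So only $O(\sqrt N\log N)$ particles come near $a$.

By Itô's formula, replacing $\lambda_i$ by $x_i(s_0)$ changes each sum in (28) by a martingale and a drift. The variance of the martingale and the mean absolute value of the drift are both $O(s_0\sqrt N\log N)$. The change is thus $o(N^{1/4})$ in probability.

Annihilating Brownian motions with accumulated variance $v$ have density at most $C/\sqrt v$, whatever their starting points [12]. Hence the expected number of unpaired particles within $2\sigma\log N$ of $a$ at time $s_0$ is $O(N^{1/6}\log N)$. These can be neglected. The other unpaired particles stay on their side of $a$.

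The pairs present at time $s_0$ move independently afterwards. Up to an error $o(N^{1/4})$ in probability, $\mathcal N-\sum_if(x_i(s_0))$ is therefore twice a sum of conditionally independent centered Bernoulli variables, one for each pair. By (28), its conditional variance is asymptotic in probability to $2\varrho\sqrt{tN/\pi}$. The Berry–Esseen theorem completes the proof. ∎

## VI. CONCLUSIONS

We have computed the large deviation function of the instability index for real and complex elliptic Gaussian matrices, for every fixed asymmetry, every threshold and every atypical fraction. The planar problem reduces to a Coulomb gas on the line, in which the step potential of the Hermitian theory becomes a parabolic ramp. The two-support solution of that gas also determines the optimal spectrum in the plane.

The reduction explains the difference between (2) and (4). A Hermitian matrix changes its index by deforming a rigid spectrum. An asymmetric matrix can instead move only the eigenvalues near the threshold, which is much cheaper for small deviations.

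We have not treated deviations in the window $N^{1/4}\ll k\lesssim\sqrt N\log N$, the crossover in which $t$ tends to zero with $N$, or non-Gaussian entries. Theorem 1 is exact for all $N$ and $t$, so it provides a starting point for the first two questions.
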